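# Input-to-state stability beyond cubic growth for wave and Timoshenko equations damped only by infinite history memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wave and Timoshenko equations with a hardening restoring force of power-type growth $p$, persistent in-domain disturbances, and no damping other than memory. A single oscillator of this kind is not input-to-state stable (ISS) when $p\ge3$. We prove that the Dirichlet wave equation on a bounded Lipschitz domain is nevertheless ISS for every energy-subcritical $p$: all $p>1$ in dimensions one and two, and $p<5$ in dimension three. The relaxation function must satisfy $g'\le-k_0g^\delta$ with $1\le\delta<(p+3)/(p+1)$. Beyond the classical uniqueness range, the result concerns vanishing viscosity solutions. For $\delta=1$ the energy gain grows like the power $p+1$ of the disturbance, and two-component waves on a ball show that this is optimal. A Timoshenko beam on a nonlinear foundation is ISS for all $p>1$ and all wave speeds if such a memory acts on both shear and bending. With memory on bending alone, the two-component beam is not ISS for any $p\ge3$.

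## 1 Introduction

### 1.1 Brief review of stability theory for equations with memory

Dafermos [7] introduced the history variable and used it to prove that memory alone stabilizes a linear viscoelastic body. For a Timoshenko beam with memory in the bending moment, exponential stability also requires equal wave speeds; see [2, 5, 12].

For the semilinear viscoelastic wave equation with a time-independent force, global attractors were obtained in [9] and, for cubic growth in three dimensions, in [6]. The latter work relies on the gradient structure of the equation, which a time-dependent force destroys. Gatti, Pata and Zelik [8] developed a Gronwall lemma with a parameter that gives dissipative estimates directly. Chepyzhov, Conti and Pata [4] constructed uniform attractors under time-dependent forcing. To our knowledge, the published estimates for persistent forcing and memory-only damping require subcubic growth.

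### 1.2 Input-to-state stability for equations with memory

ISS and integral ISS (iISS) are due to Sontag [13, 14]; see [11] for infinite-dimensional systems. The two notions coincide for linear semigroup systems with bounded inputs [3]. Wakaiki [15] introduced polynomial versions.

Our starting point is the work of Guo and Zheng [10]. They prove polynomial iISS for the linear Timoshenko beam with infinite memory, equal wave speeds and square-integrable disturbances. Their kernel condition implies $g'\le-k_0g^\delta$ with $\delta<3/2$, and they measure the initial state by its energy together with the supremum of its past. We keep this measure and ask whether memory can also withstand disturbances that never die out when the structure is nonlinear.

### 1.3 Challenges and contributions

An oscillation of amplitude $A$ under the force $|u|^{p-1}u$ has frequency $\omega\approx A^{(p-1)/2}$ and energy $E\approx A^{p+1}$. There are three difficulties.

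- A bounded disturbance can supply power of order $A\omega$. The Poincaré and Sobolev inequalities suggest a dissipation of only $A^2$. These balance at $p=3$, and under Neumann conditions ISS does fail from that exponent on.
- Memory detects only changes of strain in time, so the static part of the strain must be recovered from the equation.
- Energy may concentrate at different amplitudes in different places.

The mechanism that restores ISS is as follows. The frequency depends on the amplitude, so neighbouring points with different amplitudes drift out of phase and create strain. At a Dirichlet boundary the amplitude must fall to zero. We show that this costs a dissipation of order at least $A^2\omega$, which exceeds the supplied power for every $p$. The contributions are:

- An observability inequality for arbitrarily large data (Proposition 2).
- ISS in the whole energy-subcritical range, with explicit gains and rates, under Assumptions 1–3 below (Theorem 1).
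- Examples showing that the gain for $\delta=1$ and the boundary condition cannot be relaxed (Theorem 2).
- ISS for nonlinear Timoshenko beams with shear memory, and its failure for the two-component version of the model in [10] on a foundation with $p\ge3$ (Theorem 3).

Averaging the energy and momentum laws over fast oscillations is an idea from Whitham's modulation theory [16]. Here it is carried out for all finite-energy solutions. We also use exponential weights in the manner of Agmon [1].

### 1.4 Organization of the paper

Section 2 states the results and Section 3 constructs solutions. Section 4 estimates several local functionals, from which Section 5 derives ISS. Section 6 contains the examples, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm in space and $B_r(x)$ for a ball in $\mathbb R^d$. Space-time points are $z=(t,x)$, with $\partial_0=\partial_t$, gradient $\partial$ and divergence $\operatorname{Div}$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the solution, the disturbance, and the parameters $\sigma$ and $A$ introduced below. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones [11].

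## 2 Problem formulation and main results

### 2.1 Problem formulation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. For an $\mathbb R^n$-valued function $u$, put
$$\eta^t(s)=u(t)-u(t-s),\qquad \mathcal Gu(t)=\int_0^\infty g(s)\eta^t(s)\,ds .$$
The first system is
$$u_{tt}-\Delta(u+\mathcal Gu)+f(u)=h\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{2.1}$$
with $u(-s)=u_0(s)$ for $s\ge0$ and $u_t(0)=u_1$. Here $f=\nabla F$ and $F(0)=0$. The energy is
$$E=\tfrac12\|u_t\|^2+\tfrac12\|\nabla u\|^2+\int_\Omega F(u)\,dx+M,\qquad M=\tfrac12\int_0^\infty g(s)\|\nabla\eta^t(s)\|^2ds .$$

The second system is a beam on a nonlinear foundation, on $\Omega=(0,1)$:
$$\begin{aligned}
&\rho_1\phi_{tt}-(k+k_1\mathcal G)(\phi_x+\psi)_x+f(\phi)=h_1,\\
&\rho_2\psi_{tt}-(b+\mathcal G)\psi_{xx}+(k+k_1\mathcal G)(\phi_x+\psi)=h_2 .
\end{aligned}\tag{2.2}$$
Both unknowns are $\mathbb R^n$-valued and vanish at the ends. The constants satisfy $\rho_1,\rho_2,k,b>0$ and $k_1\ge0$. The case $n=2$ describes a round beam bending in two planes. The case $n=1$, $k_1=0$, $f=0$ is the system of [10].

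For (2.2) we write $u=(\phi,\psi)$, $\eta=(\eta_1,\eta_2)$, $h=(h_1,h_2)$, and
$$E=\tfrac12\big(\rho_1\|\phi_t\|^2+\rho_2\|\psi_t\|^2+k\|\phi_x+\psi\|^2+b\|\psi_x\|^2\big)+\int_0^1F(\phi)\,dx+M,$$
$$M=\tfrac12\int_0^\infty g\,\big(k_1\|\eta_{1x}+\eta_2\|^2+\|\eta_{2x}\|^2\big)\,ds .$$

**Assumption 1.** We have $p>1$ and $(d-2)p<d+2$, and one of the following holds.

(a) $n\ge1$ and $f$ is a positive multiple of $|u|^{p-1}u$.

(b) $n=1$, $p>2$, $f\in C^2$, and for some $c,C>0$,
$$uf(u)\ge0,\qquad f'(u)\ge c|u|^{p-1}-C,\qquad |f''(u)|\le C(1+|u|)^{p-2}.$$

**Assumption 2.** The function $g\in C^1([0,\infty))$ is positive and satisfies $g'\le-k_0g^\delta$, where $k_0>0$ and $1\le\delta<\frac{p+3}{p+1}$.

In particular $g_0=\int_0^\infty g$ is finite. For $p\le3$, every kernel admitted in [10] satisfies Assumption 2.

**Assumption 3.** The history $u_0$ takes values in $H^1_0$, and the following quantities are finite:
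$$\|h\|_b=\sup_{t\ge0}\Big(\int_t^{t+1}\|h\|^2\Big)^{1/2},\qquad
r_0=\begin{cases}E(0),&\delta=1,\\ E(0)+\sup_{s\ge0}\|\nabla u_0(s)\|^2,&\delta>1.\end{cases}$$

A *weak solution* satisfies the equation in distributions, attains the data, and has $u\in L^\infty_{loc}([0,\infty);H_0^1)$ and $u_t\in L^\infty_{loc}([0,\infty);L^2)$.

The *regularized problem* has the additional term $-\sigma\Delta u_t$ on the left, with $0<\sigma\le1$. By a *solution* we mean a weak solution that is a limit, as $\sigma_j\to0$, of regularized solutions with the same data and with disturbances $h_j$ such that $\|h_j-h\|_b\to0$. Solutions always exist by Proposition 1. If $(d-2)p\le d$, and in particular for (2.2), the weak solution is unique, so no selection is involved.

### 2.2 Main results

**Definition 1.** A system is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution satisfies
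$$E(t)\le\beta(r_0,t)+\gamma(\|h\|_b),\qquad t\ge0.$$

The state $X=(u,u_t,\eta)$, in the norm of $H_0^1\times L^2\times L_g^2(H_0^1)$, satisfies $\|X\|^2\lesssim E\lesssim\|X\|^2+\|X\|^{p+1}$. The definition can therefore be stated equally in that norm. Put
$$\kappa=\frac12+\frac1{p+1},\qquad \alpha=\frac{1-\kappa}{2-\delta},\qquad \ell=\frac{2-\delta}{\delta-1}\quad(\delta>1).$$
The upper bound on $\delta$ in Assumption 2 is equivalent to $\alpha<1/2$.

**Theorem 1.** Under Assumptions 1–3, system (2.1) is ISS. If $\delta=1$, every solution satisfies
$$E(t)\le Cr_0\exp\Big(-\frac{ct}{(1+r_0)^\alpha}\Big)+C\big(\|h\|_b^2+\|h\|_b^{p+1}\big). \tag{2.3}$$
If $\delta>1$, every solution satisfies
$$E(t)\le Cr_0\Big(1+\frac{t}{(1+r_0)^\alpha}\Big)^{-\ell}+C\big(\|h\|_b^2+\|h\|_b^{2/(1-2\alpha)}\big). \tag{2.4}$$
The constants $c,C>0$ depend only on $\Omega$, $f$, $g$, $k_0$ and $\delta$.

**Theorem 2.** Let $f(u)=|u|^{p-1}u$, and let Assumptions 1 and 2 hold.

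(i) Let $\Omega$ be the unit ball and $n=2$. For every large $A$, (2.1) has a time-periodic solution with $\sup_t\|h(t)\|\lesssim A$ and $\inf_tE(t)\gtrsim A^{p+1}$. Hence the exponent $p+1$ in (2.3) cannot be lowered.

(ii) Let $n=1$, and replace the Dirichlet operator $-\Delta$ by the Neumann operator $1-\Delta$ in (2.1) and in $E$. For every large $A$ there is a time-periodic weak solution with
$$\sup_t\|h(t)\|\lesssim A^{(3-p)/2},\qquad \inf_tE(t)\gtrsim A^{p+1}. \tag{2.5}$$
Hence ISS fails for $p\ge3$.

**Theorem 3.** Let Assumptions 1–3 hold with $d=1$, and let the wave speeds be arbitrary.

(i) If $k_1>0$, system (2.2) is ISS and satisfies (2.3) or (2.4), with constants that also depend on its coefficients.

(ii) If $k_1=0$, $n=2$ and $f(\phi)=|\phi|^{p-1}\phi$ with $p\ge3$, then for every large $A$ there is a time-periodic solution with $h_2=0$ that satisfies (2.5). Hence (2.2) is not ISS.

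**Remark 2.1.** Setting $h=0$ after time $t$ replaces $\|h\|_b^2$ by $\int_0^t\|h\|^2$ in (2.3) and (2.4). This gives exponential and polynomial iISS in the sense of [10].

**Remark 2.2.** The rate $\ell$ is optimal. Take $g(s)=(1+s)^{-1/(\delta-1)}$, $h=0$ and a constant history $u_0\equiv u_*\ne0$. Since $\|\nabla u(t)\|\to0$,
$$M(t)\ge\tfrac12\|\nabla u(t)-\nabla u_*\|^2\int_t^\infty g\ \ge\ c(u_*)\,t^{-\ell}$$
for large $t$. The same argument applies to the linear beam. The faster unforced energy rate $t^{-1/(\delta-1)}$ stated in [10, Theorem 1] therefore cannot hold for all bounded histories. This does not affect the iISS estimate of that theorem.

## 3 Well-posedness analysis

**Proposition 1.** The regularized problem has a global solution with $u\in H^1_{loc}([0,\infty);H_0^1)$ and $u_{tt}\in L^2_{loc}([0,\infty);H^{-1})$. Let $u_j$ be such solutions, with fixed data, $\sigma_j\to0$ and $\|h_j-h\|_b\to0$. Then a subsequence converges in $C_{loc}([0,\infty);L^2)$ to a weak solution, and $E(t)\le\liminf E_j(t)$ for every $t$. If $(d-2)p\le d$, the weak solution is unique.

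**Proof.** We treat (2.1); the argument for (2.2) is the same. Galerkin approximations in the Dirichlet eigenfunctions satisfy
$$E'=-D+(h,u_t),\qquad D=-\tfrac12\int_0^\infty g'\|\nabla\eta\|^2ds+\sigma\|\nabla u_t\|^2. \tag{3.1}$$
On bounded intervals this bounds $u$ in $L^\infty H_0^1$, $u_t$ in $L^\infty L^2$ and $\sqrt\sigma\,u_t$ in $L^2H_0^1$. Hence $u$ is compact in $CL^2$ and $f(u)$ is bounded in $L^\infty L^{(p+1)/p}\subset L^\infty H^{-1}$. We can pass to the limit, and the equation gives the regularity of $u_{tt}$. That regularity permits testing with $u_t$, so (3.1) holds for the limit; see Lemma 3.1.

The same bounds allow $\sigma_j\to0$. Since $\partial_t^2u_j$ is bounded in $L^2H^{-1}$, the pair $(u_j(t),\partial_tu_j(t))$ converges weakly in $H_0^1\times L^2$ for every $t$. Fatou's lemma gives the inequality for $E$.

If $(d-2)p\le d$, then $f:H_0^1\to L^2$ is locally Lipschitz. The difference of two weak solutions, extended by zero to $t<0$, solves the linear equation with a source in $L^\infty_{loc}L^2$. Mollification in time justifies the linear energy inequality for this difference, and Gronwall's lemma shows that it vanishes. ∎

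It thus suffices to estimate regularized solutions uniformly in $\sigma$. **In the rest of this section and in Sections 4 and 5, $u$ is a regularized solution.** All fields are extended by zero outside $\Omega$. Define
$$G=\nabla\mathcal Gu+\sigma\nabla u_t,\qquad Z=g_0^{-1}\nabla\mathcal Gu,\qquad Y=\nabla u-Z,$$
$$m=\tfrac12\int_0^\infty g|\nabla\eta|^2ds,\qquad \mathfrak d=-\tfrac12\int_0^\infty g'|\nabla\eta|^2ds+\sigma|\nabla u_t|^2,$$
$$e=\tfrac12|u_t|^2+\tfrac12|\nabla u|^2+F(u)+m .$$

**Lemma 3.1.** With $\mu_0=C(m+\mathfrak d)$ for a suitable $C=C(g)$,
$$u_{tt}+f(u)=\operatorname{div}(\nabla u+G)+h\quad\text{in }\Omega, \tag{3.2}$$
$$e_t=\operatorname{div}\big(u_t\cdot(\nabla u+G)\big)+h\cdot u_t-\mathfrak d\quad\text{in }\mathbb R^d, \tag{3.3}$$
$$|G|^2+|Z|^2+|Y_t|^2+m+\mathfrak d\le\mu_0. \tag{3.4}$$

**Proof.** Write
$$m=\tfrac12\int_{-\infty}^tg(t-\tau)|\nabla u(t)-\nabla u(\tau)|^2d\tau.$$
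Differentiation gives $m_t=G:\nabla u_t-\mathfrak d$. The term containing $g'$ has one sign, so Tonelli's theorem justifies this in integrated form and shows that $\mathfrak d$ is locally integrable. Testing (3.2) with $\zeta u_t$, where $\zeta$ is smooth on $\mathbb R^{1+d}$, gives (3.3). Similarly $Y_t=-g_0^{-1}\int_0^\infty g'\nabla\eta\,ds$. The Cauchy–Schwarz inequality now gives (3.4). ∎

## 4 Construction of auxiliary functionals

In this section $f$ satisfies either Assumption 1(a) or the following scale-invariant condition:
$$n=1,\quad p>2,\quad f\in C^2,\quad f(0)=0,\quad C_f^{-1}|u|^{p-1}\le f'\le C_f|u|^{p-1},\quad |f''|\le C_f|u|^{p-2}. \tag{4.1}$$
In both cases $F(u)\approx u\cdot f(u)\approx|u|^{p+1}$, and
$$\begin{aligned}(f(a)-f(a'))\cdot(a-a')&\gtrsim(|a|+|a'|)^{p-1}|a-a'|^2,\\ |f(a)-f(a')|&\lesssim(|a|+|a'|)^{p-1}|a-a'|.\end{aligned} \tag{4.2}$$

Consider a solution on $(0,T)$. Fix $A\ge1$ and put $\omega=A^{(p-1)/2}$. We rescale as follows. All fields are evaluated at $z/\omega$. We divide $u$ by $A$, the fields $G,Y,Z$ by $A\omega$, the densities $e,m$ by $A^{p+1}$, the density $\mathfrak d$ by $A^{p+1}\omega$, and $h$ by $A^p$. The nonlinearity becomes $A^{-p}f(A\,\cdot)$, which obeys the same conditions with the same constants. In terms of the original fields, set
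$$\mu(z)=A^{-(p+1)}\big(\mu_0+\omega^{-1}|h|^2\big)(z/\omega) \tag{4.3}$$
for $0<t<\omega T$, and $\mu=0$ at other times.

**Until the end of Lemma 5.1, all fields are the rescaled ones.** They satisfy (3.2) in $\Omega_\omega=\omega\Omega$, (3.3) in $\mathbb R^d$, and
$$\nabla u=Y+Z,\qquad |G|^2+|Z|^2+|Y_t|^2+m+\mathfrak d+\omega|h|^2\le\mu. \tag{4.4}$$

Let $\rho$ be the fourth power of an even function in $C_c^\infty(-1,1)$, with $\rho(0)>0$ and $\int\rho=1$. Then $|\rho'|^2+|\rho''|^2\lesssim\rho$. Let $S\in C_c^\infty(B_1)$ be radial and nonnegative, positive on $B_{3/4}$, with $\int S=1$.

We consider points $z=(t_*,x)$ with $1<t_*<\omega T-1$. Write $I=(t_*-1,t_*+1)$, understand $\rho$ to be centred at $t_*$, and put
$$\langle a\rangle=\int\rho\,a\,dt,\qquad \bar u=\langle u\rangle,\qquad v=u-\bar u,\qquad o=\langle|v|^2\rangle^{1/2},\qquad \nu=\int_I\mu\,dt .$$
The local oscillation, local dissipation and local energy are
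$$\mathcal O(z)=\|o\|_{L^2(B_1(x))},\qquad \Gamma(z)^2=\int\frac{\mu(z')\,dz'}{(1+|z-z'|)^{d+2}},\qquad \tilde e(z)=\langle S*S*e\rangle(x).$$
The function $\Gamma^2$ is $C^1$, with $|\partial\Gamma^2|\lesssim\Gamma^2$.

By (4.4), $|\nabla o|^2\le\langle|\nabla v|^2\rangle\lesssim\nu$. Also $\int_{B_r(x)}\nu\lesssim(1+r)^{d+2}\Gamma(z)^2$. Hence, for $z'=(t_*,x+y)$,
$$\Gamma(z')+|\mathcal O(z')-\mathcal O(z)|\lesssim(1+|y|)^{(d+4)/2}\,\Gamma(z). \tag{4.5}$$
If $x\notin\Omega_\omega$, then $o$ vanishes on a fixed fraction of $B_1(x)$, because $\Omega$ is Lipschitz and $\omega\ge1$. Poincaré's inequality gives
$$\mathcal O(z)\lesssim\Gamma(z)\qquad\text{for }x\notin\Omega_\omega. \tag{4.6}$$
Finally, $S*S\gtrsim1$ on $B_1$ and $o^2\le\langle|u|^2\rangle$, so
$$\mathcal O(z)\lesssim\tilde e(z)^{1/(p+1)}. \tag{4.7}$$

The first lemma bounds the local energy by the oscillation and the dissipation.

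**Lemma 4.1.** We have
$$\sup_{t\in I}\int_{B_4(x)}e(t)\lesssim\big(1+\mathcal O(z)+\Gamma(z)\big)^{p+1}.$$

**Proof.** Take $x=0$, and put
$$w(y)=\exp(-|y|),\qquad \mathcal E(t)=\int we,\qquad \mathcal E_*=\sup_I\mathcal E,\qquad \mathcal X=\int w^{2/(p+1)}(o^2+\nu).$$
By (4.5), $\mathcal X\lesssim\mathcal O(z)^2+\Gamma(z)^2$. By (3.3) and (4.4), $|\mathcal E'|\lesssim\mathcal E+\int w\mu$. Therefore
$$\mathcal E_*\lesssim\langle\mathcal E\rangle+\mathcal X. \tag{4.8}$$
Test (3.2) with $\rho w(u-2v)$. Since $u-2v=\bar u-v$ has time derivative $-u_t$, we obtain
$$\begin{aligned}
\int w\langle|u_t|^2+|\nabla u|^2+f(u)\cdot u\rangle
={}&-\iint w\,(\rho''v\cdot\bar u+\rho'u_t\cdot v)\\
&+\int w\big\langle2\nabla u:\nabla v-G:\nabla(u-2v)+2f(u)\cdot v+h\cdot(u-2v)\big\rangle\\
&-\int\big\langle(\nabla u+G):((u-2v)\otimes\nabla w)\big\rangle .
\end{aligned}\tag{4.9}$$
Hölder's and Sobolev's inequalities give
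$$\int w\langle|f(u)||v|\rangle\lesssim\mathcal E_*^{p/(p+1)}\big\langle\|w^{1/(p+1)}v\|_{H^1}\big\rangle\lesssim\mathcal E_*^{p/(p+1)}\mathcal X^{1/2}.$$
For the other terms use Cauchy–Schwarz, (4.4) and $\|w^{1/2}u(t)\|\lesssim\mathcal E_*^{1/(p+1)}$. Together with (4.8), this yields
$$\mathcal E_*\lesssim\mathcal X+(1+\mathcal E_*)^{p/(p+1)}\mathcal X^{1/2}+\mathcal E_*^{\kappa}.$$
As $\kappa<1$, Young's inequality gives $\mathcal E_*\lesssim(1+\mathcal X)^{(p+1)/2}$. ∎

The next lemma shows that, where the solution oscillates, the dissipation also controls the static strain.

**Lemma 4.2.** For every $K\ge1$ there are $\varepsilon,C_K>0$ with the following property. If $1\le\mathcal O(z)\le K$ and $\Gamma(z)\le\varepsilon$, then $B_4(x)\subset\Omega_\omega$ and
$$\int_I\int_{B_4(x)}|\nabla u|^2\le C_K\Gamma(z)^2 .$$

**Proof.** Take $x=0$, write $\Gamma=\Gamma(z)$, and let constants depend on $K$. By (4.5) and (4.6), $\Gamma>0$. Put $r=\Gamma^{-1/(d+4)}$.

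*Step 1: coercivity.* For $z'=(t_*,x')$ with $|x'|\le2r$, the left side of (4.5) is $O(\Gamma^{1/2})$. For small $\varepsilon$ we thus have $\frac12\le\mathcal O(z')\le K+1$ and $\Gamma(z')\le1$, and (4.6) forces $B_{2r}\subset\Omega_\omega$. By Lemma 4.1, the energy in each $B_4(x')$ is bounded uniformly on $I$. In particular,
$$\int_{B_1(x')}\langle|u|^2\rangle\ge\tfrac14,\qquad \int_{B_1(x')}\langle|u|^{p+1}\rangle\lesssim1.$$
By Hölder's inequality there is $c_1>0$ such that $a=\langle\mathbf 1_{\{|u|\ge c_1\}}\rangle$ has integral at least $c_1$ over $B_1(x')$. Since $0\le a\le1$, Poincaré's inequality gives
$$\int_{B_1(x')}|W|^2\lesssim\int_{B_1(x')}\big(|\nabla W|^2+a|W|^2\big).$$
Integrating in $x'$, we find
$$\|W\|_{H^1}^2\lesssim\int\big(|\nabla W|^2+\langle|u|^{p-1}\rangle|W|^2\big),\qquad W\in H_0^1(B_r). \tag{4.10}$$

*Step 2: differences of $\bar u$.* For $|y|\le1$ write $[a]_y=a(\cdot+y)-a$, and let $W=[\bar u]_y$. Averaging (3.2) in time gives, in $B_r$,
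$$-\Delta W+\langle[f(u)]_y\rangle=\operatorname{div}\langle[G]_y\rangle+\langle[h]_y\rangle-\int\rho''[v]_y\,dt. \tag{4.11}$$
Put $a_y=(|u|+|u(\cdot+y)|)^{p-1}$. Since $W=[u]_y-[v]_y$, (4.2) and Young's inequality give
$$[f(u)]_y\cdot W\ge c|u|^{p-1}|W|^2-Ca_y|[v]_y|^2 .$$
For $|x'|\le r+1$, the local energy bound and Sobolev's inequality give
$$\int_{B_1(x')}\big\langle(1+a_y)|[v]_y|^2\big\rangle\lesssim\big\langle\|[v]_y\|_{H^1(B_1(x'))}^2\big\rangle\lesssim\int_{B_2(x')}\nu .$$

Let $\zeta$ be the product of $\exp(-\lambda|\cdot|)$ and a cutoff that equals one on $B_{r-1}$, is supported in $B_r$, and has gradient at most $2$. Test (4.11) with $\zeta^2W$ and apply (4.10) to $\zeta W$. With constants independent of $\lambda\in(0,1]$,
$$\|\zeta W\|_{H^1}^2\lesssim\int|\nabla\zeta|^2|W|^2+\int\exp(-2\lambda|\cdot|)\,\nu .$$
The first integral is at most $C\lambda^2\|\zeta W\|^2+Cr^d\exp(-2\lambda r)$. Fix $\lambda$ small enough to absorb the first of these terms. The remaining terms are $O(\Gamma^2)$ by the choice of $r$. Thus
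$$\|[\bar u]_y\|_{H^1(B_4)}\lesssim\Gamma\qquad\text{for all }|y|\le1.$$

*Step 3: conclusion.* The identity
$$\nabla\bar u=-\int S(y)\nabla[\bar u]_y\,dy-\int[\bar u]_y\otimes\nabla S(y)\,dy$$
gives $\|\nabla\bar u\|_{L^2(B_4)}\lesssim\Gamma$. Finally, $\int_I|\nabla v|^2dt\lesssim\nu$ by (4.4). ∎

We next record a property of the oscillator $U'=V$, $V'=-f(U)$, whose energy is $H=\frac12|V|^2+F(U)$.

**Lemma 4.3.** Given $K_0\ge1$, there are $K_1>K_0+2$, a $C^2$ function $\Pi$ on $[K_0/2,2K_1]$, and a $C^1$ function $\Xi(U,V)$ on $\{K_0/2\le H\le2K_1\}$, such that
$$\tfrac12|V|^2-F(U)=\Pi(H)+V\cdot\Xi_U-f(U)\cdot\Xi_V,\qquad \int_{K_0+1}^{K_1-1}\Pi'^2\gtrsim1. \tag{4.12}$$
The number $K_1$ and the bounds on $\Pi$ and $\Xi$ are independent of $A$.

**Proof.** For a pure power take $\Pi=\frac{p-1}{p+3}H$ and $\Xi=\frac2{p+3}U\cdot V$.

Under (4.1), each level $H>0$ is a periodic orbit. Between $0$ and a turning point $U_\pm$ we have $H-F(U)\approx|U_\pm|^{p+1}-|U|^{p+1}$. The period therefore satisfies $\mathcal T(H)\approx H^{\kappa-1}$.

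On a compact range of positive levels, the flow $\varphi_s$ has $C^2$ bounds for bounded $s$ that depend only on the range, $p$ and $C_f$. The orbits cross $U=0$ with speed $\sqrt{2H}$. By the implicit function theorem, $\mathcal T$ has uniform $C^2$ bounds as well.

Let $\mathcal L=\frac12V^2-F(U)$, let $\Pi(H)$ be its mean over one period, and put
$$\Xi=-\int_0^{\mathcal T}(1-s/\mathcal T)\,(\mathcal L\circ\varphi_s-\Pi)\,ds .$$
These functions have the stated regularity, and integration by parts in $s$ gives the identity in (4.12).

Let $\mathcal A(H)=\oint V\,dU$ be the area enclosed by the orbit. Then $\mathcal A'=\mathcal T$ and $\Pi=\mathcal A/\mathcal T-H$, so $\Pi'=\mathcal A\cdot(1/\mathcal T)'$. Since $1/\mathcal T\approx H^{1-\kappa}$, we can fix $K_1$ so that $1/\mathcal T$ increases by at least one between $K_0+1$ and $K_1-1$. As $\mathcal A\gtrsim1$ there, Cauchy–Schwarz gives the lower bound. ∎

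By Lemma 4.1 we can fix $K_0\ge1$ such that $\tilde e<K_0$ whenever $\mathcal O\le1$ and $\Gamma\le1$. Let $K_1,\Pi,\Xi$ be given by Lemma 4.3. We now construct a smooth indicator of the region where the local energy is large.

**Lemma 4.4.** There are a constant $\varepsilon>0$ and a $C^1$ function $P(z)\in[0,1]$ with the following properties.

(i) $P=1$ where $\tilde e\ge K_1$ and $\Gamma\le\varepsilon/2$, and $P=0$ where $\operatorname{dist}(x,\Omega_\omega)>2$.

(ii) $|\partial P|\lesssim\Gamma$, and for $i=0,\dots,d$ there are $C^1$ fields $a_i$ such that
$$\partial_iP=\operatorname{Div}a_i+b_i,\qquad |a_i|\lesssim\Gamma,\qquad |b_i|\lesssim\Gamma^2+\omega^{-1/2}\Gamma .$$

**Proof.** Let $\mathcal U$ be the open set $\{K_0<\tilde e<K_1,\ \Gamma<\varepsilon\}$, and fix $z\in\mathcal U$. By the choice of $K_0$ and (4.7), $1<\mathcal O(z)\lesssim1$. For small $\varepsilon$, Lemmas 4.1 and 4.2 show that $B_4(x)\subset\Omega_\omega$, that the energy in $B_4(x)$ is bounded on $I$, and that
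$$\xi(t)^2=\int_{B_4(x)}\big(|\nabla u|^2+\mu\big)(t)\quad\text{satisfies}\quad\int_I\xi^2\lesssim\Gamma^2,\qquad\Gamma=\Gamma(z).$$

*Step 1: a perturbed oscillator.* On $\mathcal C=I\times B_2(x)$ put $U=S*u$, $V=U_t$, $H=H(U,V)$ and
$$R=V_t+f(U)=\operatorname{div}S*(\nabla u+G)+S*h+f(U)-S*f(u).$$
Both $U$ and $V$ are bounded. The Sobolev–Poincaré inequality gives
$$\|u-U(t,y)\|_{L^{p+1}(B_1(y))}\lesssim\xi(t). \tag{4.13}$$
With (4.2), this gives $|\nabla U|+|R|\lesssim\xi$. Since $\int\nabla S=0$, it also gives $|\nabla S*f(u)|\lesssim\xi$, and hence $|\nabla U_{tt}|\lesssim\xi$.

Apply the inequality $\|a\|_{W^{1,\infty}(I)}\lesssim\|a\|_{L^1(I)}+\|a''\|_{L^1(I)}$ to $a=\nabla U$. It yields
$$|\nabla U|+|\nabla V|\lesssim\Gamma\quad\text{on }\mathcal C. \tag{4.14}$$
As $H_t=V\cdot R$, the oscillation of $H$ on $\mathcal C$ is $O(\Gamma)$.

*Step 2: comparison of $H$ and $\tilde e$.* The function $\Sigma=\frac12(S*|u|^2-|U|^2)$ is $O(\xi^2)$, and
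$$\Sigma_{tt}(t,y)=S*|u_t|^2-|V|^2+\big(u_{tt},\,S(y-\cdot)(u-U(t,y))\big).$$
By (3.2) and (4.13), the last term is $O(\xi+\xi^2)$. Also $|S*F(u)-F(U)|\lesssim\xi$. Hence
$$S*e-H=\tfrac12\Sigma_{tt}+O(\xi+\xi^2).$$
Convolve with $\mathcal S=\rho\otimes S$. At $z$, the function $\tilde e-\mathcal S*H$ and its gradient are $O(\Gamma)$. Together with Step 1, this gives
$$H=\tilde e(z)+O(\Gamma)\ \text{ on }\mathcal C,\qquad |\partial\tilde e(z)|+\big|\Pi(\tilde e)-\mathcal S*\Pi(H)\big|(z)\lesssim\Gamma. \tag{4.15}$$
Here $\varepsilon$ is small enough that the first relation keeps $H$ in $[K_0/2,2K_1]$.

*Step 3: two conservation laws.* For $1\le j\le d$,
$$\partial_j\big(\tfrac12|V|^2-F(U)\big)=\partial_t(V\cdot\partial_jU)-R\cdot\partial_jU .$$
Moreover $V\cdot\Xi_U-f(U)\cdot\Xi_V=\partial_t\Xi-\Xi_V\cdot R$, where $\Xi$ is evaluated at $(U,V)$. Thus (4.12) gives
$$\partial_j\Pi(H)=\partial_t\big(V\cdot\partial_jU-\partial_j\Xi\big)+\partial_j(\Xi_V\cdot R)-R\cdot\partial_jU .$$
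Convolve with $\mathcal S$ and use (4.14) and (4.15). We obtain
$$\partial_j\Pi(\tilde e)=\operatorname{Div}\tilde a_j+O(\Gamma^2),\qquad|\tilde a_j|\lesssim\Gamma, \tag{4.16}$$
where $\tilde a_j$ includes the difference $\Pi(\tilde e)-\mathcal S*\Pi(H)$ in its $j$th component. Likewise, mollifying (3.3) and using (4.4) gives
$$\partial_t\tilde e=\operatorname{Div}\tilde a_0+O(\Gamma^2+\omega^{-1/2}\Gamma),\qquad|\tilde a_0|\lesssim\Gamma. \tag{4.17}$$
The formulas for the $\tilde a_i$ do not depend on the base point, so they define $C^1$ fields on $\mathcal U$.

*Step 4: truncation.* Choose $\chi_0\in C_c^\infty(K_0,K_1)$ with values in $[0,1]$, equal to one on $[K_0+1,K_1-1]$. Put $\Lambda(s)=c_*\int_0^s\chi_0\Pi'^2$, normalized by $\Lambda(K_1)=1$. By (4.12), $c_*\lesssim1$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,\frac14]$ and to zero on $[\frac12,\infty)$. Define
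$$P=\Lambda(\tilde e)\,\chi(\Gamma^2/\varepsilon^2).$$
Property (i) is immediate. Furthermore,
$$\partial_tP=\chi\Lambda'(\tilde e)\,\partial_t\tilde e+O(\Gamma^2),\qquad \partial_jP=c_*\chi\,(\chi_0\Pi')(\tilde e)\,\partial_j\Pi(\tilde e)+O(\Gamma^2),$$
and $\partial P=0$ where $\Gamma\ge\varepsilon$. The coefficients of $\partial_t\tilde e$ and $\partial_j\Pi(\tilde e)$ are bounded $C^1$ functions supported in $\mathcal U$. By (4.15) their gradients are $O(\Gamma)$, and $|\partial P|\lesssim\Gamma$. Insert (4.16) and (4.17), and move the coefficients inside the divergence. The resulting error is $O(\Gamma^2)$, which proves (ii). ∎

## 5 ISS assessment

### 5.1 The observability inequality

Fix a nonnegative smooth function $\varphi$ supported in the unit ball of $\mathbb R^{1+d}$, with integral one. Put
$$P_s(z_0)=\int\varphi(y)P(z_0+sy)\,dy .$$
The spatial support of $P$ lies in a set of diameter at most $\omega\operatorname{diam}\Omega+4$. We can therefore fix $L\ge1$, depending only on $\Omega$ and $\varphi$, such that $P_{L\omega}\le\frac14$. From now on $T=2L+7$.

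**Lemma 5.1.** In the setting of Section 4, there is $\varepsilon_0>0$ with the following property. If $z_0=(t_0,x_0)$, $L+3<t_0/\omega<L+4$ and
$$\mathcal P:=\int\frac{\mu(z)\,dz}{(1+|z-z_0|)^{d}}\le\varepsilon_0,$$
then $\int_{B_4(x_0)}e(t_0)\lesssim1$.

**Proof.** We have $\Gamma(z_0)^2\le\mathcal P$, so $|P(z_0)-P_1(z_0)|\lesssim\mathcal P^{1/2}$. Let $1\le s\le L\omega$ and $0<\theta<1$. Lemma 4.4(ii) and integration by parts give
$$\begin{aligned}\Big|\frac{dP_s}{ds}\Big|&\lesssim s^{-d-1}\int_{|z-z_0|<s}\Big(\frac\Gamma s+\Gamma^2+\frac{\Gamma}{\sqrt\omega}\Big)dz\\
&\lesssim\theta\Big(\frac1{s^2}+\frac1\omega\Big)+\frac{s^{-d-1}}\theta\int_{|z-z_0|<s}\Gamma^2dz .\end{aligned}$$
In $\mathbb R^{1+d}$, the convolution of $(1+|\cdot|)^{-d}$ with $(1+|\cdot|)^{-d-2}$ is $O((1+|\cdot|)^{-d})$. Integrating in $s$, we therefore obtain
$$P(z_0)\le\tfrac14+C\theta+C\mathcal P/\theta+C\mathcal P^{1/2}.$$
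Choose first $\theta$ and then $\varepsilon_0$ so that $P(z_0)<1$ and $\Gamma(z_0)\le\varepsilon/2$. By Lemma 4.4(i), $\tilde e(z_0)<K_1$. Now apply (4.7) and Lemma 4.1. ∎

We return to the original variables.

**Proposition 2.** Under Assumptions 1–3, every regularized solution of (2.1) satisfies, for all $t\ge0$,
$$E(t+T)\lesssim N+N^{1/\kappa}+\int_t^{t+T}\|h\|^2,\qquad N=\int_t^{t+T}(M+D). \tag{5.1}$$

**Proof.** Take $t=0$ and put $N_h=\int_0^T\|h\|^2$.

*Step 1: a bound at each time.* Suppose first that $f$ is as in Section 4. Define
$$\mathcal Ia(z)=\int_{(0,T)\times\Omega}\frac{a(z')\,dz'}{|z-z'|^d},\qquad \Theta=1+(\mathcal I\mu_0)^{1/\kappa}+\mathcal I|h|^2 .$$
By (4.3), the quantity $\mathcal P$ at the rescaled point $\omega z$ is at most
$$A^{-(p+1)\kappa}\,\mathcal I\mu_0(z)+A^{-(p+1)}\,\mathcal I|h|^2(z).$$
Lemma 5.1 thus provides $C_1>1$ such that, for $L+3<t<L+4$,
$$A^{p+1}\ge C_1\Theta(t,x)\quad\Longrightarrow\quad\int_{B_{4/\omega}(x)}e(t)\lesssim A^{p+1}\omega^{-d}. \tag{5.2}$$

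Use a dyadic grid in which cubes of generation $j\ge0$ have diameter $2^{-j}$. Let $\Omega'$ be the union of the cubes of generation zero that meet $\Omega$, and put $A_j=2^{2j/(p-1)}$. Fix a time at which $\Theta(t,\cdot)\in L^1(\Omega')$.

For almost every $x\in\Omega'$ there is a least $j(x)$ with $A_{j(x)}^{p+1}\ge C_1\Theta(t,x)$, and then $A_{j(x)}^{p+1}\approx\Theta(t,x)$. Let $Q_x$ be the cube of generation $j(x)$ that contains $x$. The maximal cubes among the $Q_x$ are disjoint and cover almost all of $\Omega'$. If $Q$ is one of them and has generation $j$, maximality gives $j(y)\ge j$ for almost every $y\in Q$. By (5.2),
$$\int_Qe(t)\lesssim A_j^{p+1}|Q|\lesssim\int_Q\Theta(t,y)\,dy .$$
Summing over these cubes gives $E(t)\lesssim\int_{\Omega'}\Theta(t,y)\,dy$.

*Step 2: integration in time.* Minkowski's inequality gives
$$\|\mathcal Ia(t,\cdot)\|_{L^{1/\kappa}(\mathbb R^d)}\lesssim\int_0^T|t-t'|^{-d(1-\kappa)}\|a(t')\|_{L^1}\,dt' .$$
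The condition $d(1-\kappa)<1$ is exactly $(d-2)p<d+2$, so this kernel is locally integrable. Hence there is $t_*\in(L+3,L+4)$ with
$$\|\mathcal I\mu_0(t_*)\|_{L^{1/\kappa}}\lesssim N,\qquad \|\mathcal I|h|^2(t_*)\|_{L^{1/\kappa}}\lesssim N_h .$$
Step 1 and (3.1) now give
$$\sup_{[t_*,T]}E\lesssim1+N^{1/\kappa}+N_h. \tag{5.3}$$

*Step 3: Assumption 1(b).* Let $\chi\in C_c^\infty(\mathbb R)$ take values in $[0,1]$ and equal one on a large interval around zero. Define $f_*$ by $f_*(0)=0$ and $f_*'=\chi|u|^{p-1}+(1-\chi)f'$. Then $f_*$ satisfies (4.1), and $f-f_*$ is bounded. The function $u$ solves the equation with nonlinearity $f_*$ and disturbance $h+f_*(u)-f(u)$. The two potentials differ by $O(|u|)$. So (5.3) holds in this case too.

*Step 4: small energies.* If $N+N_h\ge1$, then (5.3) implies (5.1). Otherwise $E\lesssim1$ on $I=(T-2,T)$. On this interval,
$$\|f(u)\|_{H^{-1}}\lesssim\|\nabla u\|,\qquad \int_\Omega F(u)\lesssim\|\nabla u\|^2.$$
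Repeat (4.8) and (4.9) with $A=1$, $w=1$ and the original $f$. Poincaré's inequality gives $\mathcal X\lesssim N+N_h$, and the term containing $\nabla w$ is absent. Since $u\cdot f(u)\ge0$, we obtain $\mathcal E_*\lesssim\mathcal X+\mathcal X^{1/2}\mathcal E_*^{1/2}$. This proves (5.1). ∎

### 5.2 Stability analysis for the wave equation

**Proof of Theorem 1.** By Proposition 1 it suffices to treat regularized solutions. Put
$$\gamma_h=\|h\|_b^2+\|h\|_b^{2/(1-2\alpha)},\qquad \Phi(B)=B(1+B)^{\kappa-1}.$$
For $\delta=1$ we have $2/(1-2\alpha)=p+1$ and $M\le D/k_0$.

For $\delta>1$, Assumption 2 gives $g(s)\lesssim(1+s)^{-1/(\delta-1)}$. Thus, for some $C_2\ge1$ and all $\lambda>0$,
$$8\int_0^\infty\min(g,\lambda)\,ds\le C_2\lambda^{2-\delta},\qquad \int_t^\infty g\lesssim(1+t)^{-\ell}. \tag{5.4}$$
Since $g\le\min(g,\lambda)+\lambda^{1-\delta}g^\delta$, we also have
$$M\le k_0^{-1}\lambda^{1-\delta}D+\tfrac12\int_0^\infty\min(g,\lambda)\|\nabla\eta\|^2ds. \tag{5.5}$$
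Define $\vartheta<\frac13$ by $3\vartheta=\frac12$ if $\delta=1$, and $3\vartheta=4^{-\ell}$ if $\delta>1$.

*Step 1: one time window.* We claim that there are $c_2,c_3,C_3>0$ with the following property. Let $B>0$, $B\ge C_3\gamma_h$, and $E\le B$ on $[t,t+T]$. If $\delta>1$, assume also that
$$\int_0^\infty\min(g,\lambda)\|\nabla\eta\|^2ds\le C_2\lambda^{2-\delta}B+c_2\Phi(B) \tag{5.6}$$
on this window, for all $\lambda>0$. Then
$$E(t+T)\le\max\big\{\vartheta B,\ E(t)-c_3B(1+B)^{-\alpha}\big\}. \tag{5.7}$$

Indeed, suppose $E(t+T)>\vartheta B$. For large $C_3$, (5.1) gives $N\ge2Tc_2\Phi(B)$ with a fixed $c_2\in(0,1)$. If $\delta>1$, choose $\lambda\le1$ by $C_2\lambda^{2-\delta}=c_2(1+B)^{\kappa-1}$. Then (5.5) and (5.6) give
$$\int_t^{t+T}D\gtrsim\lambda^{\delta-1}\Phi(B)\approx B(1+B)^{-\alpha}.$$
For $\delta=1$ the same lower bound follows from $M\le D/k_0$.

The work done by the disturbance on the window is at most $C\|h\|_bB^{1/2}$. Because $\alpha<\frac12$ and $B\ge C_3\gamma_h$, this is at most half of the lower bound when $C_3$ is large. Now (3.1) gives (5.7).

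After enlarging $C_3$, (3.1) also shows that for every $t\ge0$ and $B\ge C_3\gamma_h$,
$$\sup_{[t,t+T]}E\le2E(t)+\vartheta B. \tag{5.8}$$

*Step 2: boundedness.* Let $B_0=3r_0+C_3\gamma_h$, which we may assume is positive. Suppose that $E\le B_0$ on $[0,jT]$ and $E(jT)\le B_0/3$; this holds for $j=0$. By (5.8), $E\le B_0$ on the next window. If $\delta>1$, then $\|\nabla\eta\|^2\le8B_0$ there, so (5.4) gives (5.6) with $B=B_0$. By (5.7), $E((j+1)T)\le B_0/3$. By induction, $E\le B_0$ for all times.

*Step 3: decay.* Put $B_j=(3\vartheta)^jB_0$ and $\tau=C_4(1+B_0)^\alpha$, with $C_4$ large. Let $t_j=j\tau$ if $\delta=1$, and $t_j=4^j\tau$ if $\delta>1$. We show that
$$E\le B_j\ \text{on }[t_j,\infty)\ \text{ and }\ B_j\ge C_3\gamma_h\quad\Longrightarrow\quad E\le B_{j+1}\ \text{on }[t_{j+1},\infty). \tag{5.9}$$

Let $\delta>1$ and $t\ge2t_j$. For $s\le t/2$ we have $\|\nabla\eta^t(s)\|^2\le8B_j$. The range $s>t/2$ contributes to the integral in (5.6) at most
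$$CB_0t_j^{-\ell}=CB_j\tau^{-\ell}\le c_2\Phi(B_j).$$
The last inequality holds for large $C_4$ because $\alpha\ell=(1-\kappa)/(\delta-1)\ge1-\kappa$. Hence (5.7) holds with $B=B_j$ on every window after time $2t_j$. For $\delta=1$ it holds on every window after $t_j$.

After at most $C(1+B_0)^\alpha$ consecutive windows, the energy at the endpoints is at most $\vartheta B_j$, and it remains so. By (5.8), $E\le3\vartheta B_j$ from then on. This proves (5.9) for large $C_4$.

Iterate (5.9) until $B_j<C_3\gamma_h$. This gives
$$E(t)\lesssim B_0\,2^{-t/\tau}+\gamma_h\quad(\delta=1),\qquad E(t)\lesssim B_0(1+t/\tau)^{-\ell}+\gamma_h\quad(\delta>1).$$
If $r_0\ge\gamma_h$, then $B_0\approx r_0$, and (2.3) and (2.4) follow. If $r_0<\gamma_h$, they follow from Step 2. ∎

### 5.3 Stability analysis for the Timoshenko equation

**Proof of Theorem 3(i).** The balance (3.1) holds for (2.2), with $D$ obtained from $M$ by replacing $g$ with $-g'$ and adding $\sigma\|u_{xt}\|^2$. Since $k_1>0$, the quadratic form in $M$ is equivalent to $\|\eta_{1x}\|^2+\|\eta_{2x}\|^2$. The proof of Theorem 1 therefore applies, with different constants, once we establish (5.1) for some window length, with $\|h\|_b^2$ as its last term.

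Write $E\approx E_\phi+E_\psi$, where $E_\phi$ and $E_\psi$ have the form of the energy of (2.1), with $F=0$ in $E_\psi$. After a change of time scale, the first equation of (2.2) is (2.1) with a disturbance proportional to
$$h_1+k\psi_x+k_1\mathcal G\psi_x.$$
Let $T'$ be the window length that Proposition 2 gives for this equation. Consider a window $[0,T'']$ with $T''=T'+3$, and put
$$N=\int_0^{T''}(M+D),\qquad \mathcal X=N+\|h\|_b^2,\qquad E_*=\sup_{[0,T'']}E.$$
The energy balance gives $E_*\lesssim E(s)+\mathcal X$ for every $s$ in the window. For $s\in(T''-2,T''-1)$, Proposition 2 gives
$$E_\phi(s)\lesssim\mathcal X+N^{1/\kappa}+\int_1^{T''-1}E_\psi .$$
Averaging in $s$, we obtain
$$E_*\lesssim\mathcal X+N^{1/\kappa}+\int_1^{T''-1}E_\psi. \tag{5.10}$$

For $1\le t_*\le T''-1$, test the second equation with $\rho(\psi-2v)$, where $v=\psi-\langle\psi\rangle$, as in (4.9). The term $k\psi$ contributes $k\langle\|\psi\|^2\rangle\ge0$ and an error $O(E_*^{1/2}\mathcal X^{1/2})$. The coupling term satisfies
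$$|(\phi_x,\psi-2v)|=|(\phi,(\psi-2v)_x)|\lesssim(1+E_*)^{1/(p+1)}E_*^{1/2}.$$
All other terms are $O(\mathcal X+E_*^{1/2}\mathcal X^{1/2})$. Hence
$$\langle E_\psi\rangle\lesssim\mathcal X+E_*^{1/2}\mathcal X^{1/2}+(1+E_*)^\kappa .$$
Finitely many such averages dominate the integral in (5.10). Since $\kappa<1$, we conclude that $E_*\lesssim1+\mathcal X+N^{1/\kappa}$.

This is the required estimate when $\mathcal X\ge1$. If $\mathcal X<1$, then $E_*\lesssim1$. Test both equations together with $\rho(u-2v)$, where now $v=u-\langle u\rangle$. The form $k\|\phi_x+\psi\|^2+b\|\psi_x\|^2$ is bounded and coercive on $H_0^1\times H_0^1$. Step 4 of the proof of Proposition 2 then gives $E_*\lesssim\mathcal X$. ∎

## 6 Construction of large periodic responses

Let $A$ be large and $\omega=A^{(p-1)/2}$, and identify $\mathbb R^2$ with $\mathbb C$. Each periodic solution below is given its own past as initial history, so $r_0<\infty$. If the system is ISS, letting $t\to\infty$ shows that such a solution satisfies $\inf E\le\gamma(\|h\|_b)$. This yields the consequences stated in Theorems 2 and 3.

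Integration by parts and the Riemann–Lebesgue lemma give
$$\mathcal Ge^{i\omega t}=\zeta_\omega e^{i\omega t},\qquad \zeta_\omega=g_0+\frac{ig(0)}\omega+o(\omega^{-1}). \tag{6.1}$$

**Lemma 6.1.** Let $\Omega$ be a fixed ball, or an interval if $d=1$, and let $a\approx1$. For large $A$, the problem
$$-\Delta q=aWq,\qquad W=\omega^2-q^{p-1},\qquad q|_{\partial\Omega}=0$$
has a radially nonincreasing solution with $0<q\le A$. It satisfies $q\ge A/2$ at distance at least $C/\omega$ from $\partial\Omega$, and $\int_\Omega W\lesssim\omega$.

**Proof.** Minimize
$$\int_\Omega\Big(\tfrac12|\nabla q|^2+\tfrac a{p+1}|q|^{p+1}-\tfrac a2\omega^2q^2\Big)$$
over radial functions in $H_0^1$. The minimum is negative for large $\omega$. Replacing a minimizer by $\min(|q|,A)$ gives a solution with $0<q\le A$. It is radial and superharmonic, hence radially nonincreasing.

On the shell $\{q<A/2\}$ we have $-\Delta q\ge c\omega^2q$. The first Dirichlet eigenvalue of the shell is therefore at least $c\omega^2$, so its width is $O(1/\omega)$.

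The quantity $\frac12q'^2+\frac a2\omega^2q^2-\frac a{p+1}q^{p+1}$ is nonincreasing in the radius. Hence $|q'|\lesssim A\omega$ on $\partial\Omega$, and integrating the equation gives $\int Wq\lesssim A\omega$. With the bound on the shell, this yields $\int W\lesssim\omega$. ∎

**Proof of Theorem 2.** (i) By (6.1), $(1+\zeta_\omega)^{-1}=a-i\epsilon$ with $a\approx1$ and $|\epsilon|\lesssim1/\omega$. Take $q$ from Lemma 6.1 and put
$$\lambda=\epsilon\int Wq^2\Big/\int q^2=O(1).$$
Define a radial phase $\theta$ by
$$r^{d-1}q^2\theta'(r)=\int_0^r(\epsilon W-\lambda)q^2s^{d-1}ds=-\int_r^1(\epsilon W-\lambda)q^2s^{d-1}ds .$$
For $r\ge\frac12$, the second formula and the monotonicity of $q$ give $|\theta'|\lesssim1$. For $r\le\frac12$ we have $q\approx A$. There also $W\lesssim\omega$, because $W$ is nonnegative and radially nondecreasing with $\int W\lesssim\omega$. The first formula then gives $|\theta'|\lesssim1$.

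The function $u=qe^{i(\omega t+\theta)}$ solves (2.1) with
$$h=(1+\zeta_\omega)\big(|\nabla\theta|^2+i\lambda\big)u .$$
Thus $|h|\lesssim A$ and $E\gtrsim A^{p+1}$. Since $\Delta u_t$ is bounded, $u$ also solves the regularized problem with disturbance $h-\sigma\Delta u_t$. So it is a solution in the sense of Section 2.

(ii) Let $y(t)$ be the periodic solution of amplitude $A$ of
$$y''+(1+g_0)y+|y|^{p-1}y=0.$$
It has mean zero and period $O(1/\omega)$, so it has a primitive $y_1=O(A/\omega)$. The spatially constant function $u=y$ solves the Neumann problem with
$$h=-\int_0^\infty g(s)y(t-s)\,ds=-g(0)y_1(t)-\int_0^\infty g'(s)y_1(t-s)\,ds .$$
Hence $|h|\lesssim A/\omega=A^{(3-p)/2}$, while $E\gtrsim A^{p+1}$. ∎

**Proof of Theorem 3(ii).** After rescaling time and amplitude, we may assume $\rho_1=k=1$. We seek $(\phi,\psi)=e^{i\omega t}(Q,\Psi)$.

*Step 1: the rotation angle.* With $h_2=0$, the second equation reads
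$$-(b+\zeta_\omega)(\Psi''+\varkappa^2\Psi)=-Q',\qquad \varkappa^2=\frac{\rho_2\omega^2-1}{b+\zeta_\omega}.$$
Take the root with positive real part. By (6.1), $|\varkappa|\approx\omega$, and $\operatorname{Im}\varkappa$ has a finite nonzero limit. In particular $|\sin\varkappa|\gtrsim1$. The Dirichlet Green function is
$$\frac{\sin(\varkappa\min(x,y))\,\sin(\varkappa(1-\max(x,y)))}{(b+\zeta_\omega)\,\varkappa\sin\varkappa}.$$
So $\Psi=\mathcal RQ$ for a linear operator $\mathcal R$ that satisfies
$$\omega\|\mathcal RQ\|_\infty+\|(\mathcal RQ)'\|_\infty\lesssim\|Q'\|_{L^1}. \tag{6.2}$$
It remains to find $Q\in H^2\cap H_0^1$ with $\|Q\|\gtrsim A$ and
$$\big\|-Q''-\omega^2Q+f(Q)-(\mathcal RQ)'\big\|\lesssim A/\omega. \tag{6.3}$$
Take $q$ from Lemma 6.1 with $a=1$, and put $\Psi_0=\mathcal Rq$. Since $\|q'\|_{L^1}\le2A$, we have $\omega|\Psi_0|+|\Psi_0'|\lesssim A$.

*Step 2: correction of the phase.* Define the real number $\lambda$ and the function $\theta$ by
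$$-(q^2\theta')'=q\operatorname{Im}\Psi_0'-\lambda q^2,\qquad q^2\theta'=0\ \text{ at }x=0,1,\qquad\theta(\tfrac12)=0 .$$
On $(0,\frac12)$ the function $q$ is nondecreasing and concave, so $q(x)\gtrsim A\min(1,\omega x)$. Estimating both directly and after integration by parts, we find
$$\Big|\int_0^xq\Psi_0'\Big|\lesssim q(x)A\min(x,1/\omega)\lesssim q(x)^2/\omega .$$
The symmetric estimate holds on $(\frac12,1)$. Hence $|\lambda|+|\theta'|+|\theta|\lesssim1/\omega$. The function $Q_1=qe^{i\theta}$ satisfies
$$-Q_1''-\omega^2Q_1+f(Q_1)=e^{i\theta}\big(q\theta'^2+i\operatorname{Im}\Psi_0'-i\lambda q\big)=i\operatorname{Im}\Psi_0'+O(A/\omega). \tag{6.4}$$

*Step 3: correction of the amplitude.* Let $L_+=-\partial_x^2-\omega^2+pq^{p-1}$ with Dirichlet conditions. For real $w=qy\in C_c^\infty(0,1)$,
$$(L_+w,w)=\int q^2y'^2+(p-1)\int q^{p-1}w^2 .$$
The last integral controls $\omega^2\int w^2$ outside two boundary layers of width $l=C/\omega$. For $0<x<l<x_1<2l$, monotonicity of $q$ gives
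$$|w(x)|\le|w(x_1)|+\int_0^{2l}q|y'|.$$
Squaring and integrating in $x$ and $x_1$ controls the left layer, and the right layer is treated in the same way. Thus $L_+\ge c\omega^2$. We also have $\|w'\|^2\le(L_+w,w)+\omega^2\|w\|^2$. The real solution of $L_+w=\operatorname{Re}\Psi_0'$ therefore satisfies
$$\|w\|\lesssim A/\omega^2,\qquad\|w\|_\infty\le\|w'\|\lesssim A/\omega .$$

*Step 4: the residual.* Put $Q=Q_1+w$, so that $\|Q\|\gtrsim A$. Since $|D^2f|\lesssim A^{p-2}$ on the disc of radius $2A$,
$$\|f(Q)-f(Q_1)-pq^{p-1}w\|\lesssim A^{p-2}\big(A\|\theta\|_\infty+\|w\|_\infty\big)\|w\|\lesssim A/\omega .$$
Together with (6.4), this gives
$$\|-Q''-\omega^2Q+f(Q)-\Psi_0'\|\lesssim A/\omega.$$
Finally, $\|Q'-q'\|_{L^1}\lesssim A/\omega$, so (6.2) gives $\|(\mathcal RQ)'-\Psi_0'\|\lesssim A/\omega$. This proves (6.3), and hence (2.5). ∎

## 7 Conclusion

Under Assumptions 1–3, memory alone makes the Dirichlet wave equation ISS throughout the energy-subcritical range. The cubic threshold is real for the Neumann problem, but a Dirichlet boundary forces enough strain to remove it. For a Timoshenko beam on a nonlinear foundation the same mechanism works when memory acts on the shear. It fails for two-component beams with bending memory only and $p\ge3$, even at equal wave speeds.

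We have not treated the energy-critical exponent, where the time kernel in Proposition 2 ceases to be integrable, or kernels with $\delta\ge(p+3)/(p+1)$. The optimal gain for scalar waves and for $\delta>1$ also remains open, as does ISS of (2.2) with $k_1=0$ when $p<3$ or $n=1$.
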